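\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pr}[1]{\langle #1\rangle}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Exact Approximation Ratios for Extending the Accessibility of Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem, introduced by Chan, Lin, Wang and Xie, of choosing a zero-cost accessibility range of length at most $d$ for $n$ strategic agents who travel on a line to a prelocated facility. Their work leaves two gaps. The best ratio of a strong group strategyproof (SGSP) mechanism for the social cost lies between $\frac{n+2}{4}$ and $n-1$, and the best ratio of a randomized strategyproof mechanism for the maximum cost lies between $1.5$ and $2$. We close both gaps. For every $n\ge2$ the answers are exactly $n-1$ and $2$, for deterministic mechanisms and for randomized mechanisms whose incentive constraints hold in expectation. The first result follows from a characterization: for $n\ge 3$, a randomized mechanism is unanimous and SGSP if and only if it gives the agents the same expected costs as some member of a one-parameter family of deterministic target mechanisms. We also show that if an additive error $\epsilon d$ is allowed for the maximum cost, then as $\epsilon\to0$ the best strategyproof ratio is $2-\Theta(1/\log(1/\epsilon))$ with randomization, while it is at least $2-O(\sqrt\epsilon)$ without it.
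\end{abstract}

\section{Introduction}

Facility location is the standard test case of approximate mechanism design without money \cite{PT13}. Agents report their locations, and a planner makes a decision that should be nearly optimal while giving nobody a reason to lie. When the facility already exists and cannot be moved, the planner can instead decide how to make it easier to reach.

\paragraph{Extending the Accessibility of Facilities.}
Chan, Lin, Wang and Xie \cite{CLWX24} model this task as follows. The facility is at the point $0$ of the real line. The planner selects an interval of length at most $d$, called an \emph{accessibility range}, inside which travel is free. One may think of the route of a shuttle that stops anywhere on request. Each of the $n$ agents pays for the part of the trip to the facility that lies outside the range.

For the social cost, they give an optimal group strategyproof (GSP) mechanism. Under strong group strategyproofness (SGSP), which also excludes manipulations in which some group members are merely unharmed, they prove an upper bound of $n-1$ and a lower bound of $\frac{n+2}{4}$. For the maximum cost, they show that $2$ is the best ratio of a deterministic strategyproof (SP) mechanism, and they prove a lower bound of $1.5$ for randomized ones. Thus the best SGSP ratio for the social cost was known only up to a factor of about four, and it was not known whether randomization improves on the ratios $n-1$ and $2$.

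\paragraph{Our Approach.}
We use two features of the model. First, an agent located at the facility is indifferent between all ranges and can join any group. Such agents make SGSP so restrictive that we can determine all SGSP mechanisms with a finite ratio.

Second, an agent loses nothing when the range extends beyond their location. Exaggeration is therefore harder to deter than in classical facility location. We show that if a mechanism beats the ratio $2$ for the maximum cost, then on a suitable family of profiles, the expected uncovered \emph{fraction} of one agent's trip must grow by a constant whenever that agent's distance doubles. This cannot continue over arbitrarily many scales.

\paragraph{Our Contributions.}
Together with the mechanisms of \cite{CLWX24}, our results give the exact ratio for both objectives and all three incentive notions, with or without randomization. See Table~\ref{tab:summary}. Randomized mechanisms are evaluated in expectation, and we assume neither anonymity nor continuity.

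\begin{itemize}
\item For $n\ge3$, we show that a randomized mechanism is unanimous and SGSP if and only if it gives all agents the same expected costs as a \emph{target mechanism} (Theorem~\ref{thm:char}). Unanimity is necessary for a finite ratio. We deduce that for every $n\ge2$, no deterministic or randomized SGSP mechanism has a ratio below $n-1$ for the social cost (Theorem~\ref{thm:sc}).

\item For the maximum cost and every $n\ge2$, we show that no randomized SP mechanism has a ratio below $2$ (Theorem~\ref{thm:mc}). In classical facility location on the line, by contrast, randomization lowers the ratio from $2$ to $1.5$ \cite{PT13}.

\item We then allow an additive error $\epsilon d$ for the maximum cost, where $0<\epsilon<\frac12$. We design a randomized SP mechanism with ratio $2-\frac{1}{1+2\ln(1/\epsilon)}$ (Theorem~\ref{thm:addub}). We prove lower bounds of $2-\frac{4}{\ln(1/(2\epsilon))}$ for randomized and $2-2\sqrt{2\epsilon}$ for deterministic SP mechanisms (Theorem~\ref{thm:addlb}). So in this setting randomization does help when $\epsilon$ is small.
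\end{itemize}

\begin{table}[ht]
\centering
\caption{The best approximation ratios. All upper bounds are from \cite{CLWX24}, where the bound $\frac{n+2}{4}$ is proved for even $n$. The lower bounds in bold are new.}\label{tab:summary}
\medskip
\begin{tabular}{lllcc}
\toprule
Objective & Incentives & Mechanisms & Known \cite{CLWX24} & Exact value\\
\midrule
Social cost & SP, GSP & deterministic or randomized & $1$ & $1$\\
 & SGSP & deterministic & $[\frac{n+2}{4},\,n-1]$ & $\boldsymbol{n-1}$\\[2pt]
 & SGSP & randomized & $[\frac{n+2}{4},\,n-1]$ & $\boldsymbol{n-1}$\\
\midrule
Maximum cost & SP, GSP, SGSP & deterministic & $2$ & $2$\\
 & SP, GSP, SGSP & randomized & $[1.5,\,2]$ & $\boldsymbol{2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:model} gives the model and two basic lemmas. Section~\ref{sec:social} contains the characterization and the bound for the social cost. Section~\ref{sec:max} treats the maximum cost, and Section~\ref{sec:add} treats additive errors.

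\paragraph{Related Work.}
The closest work is \cite{CLWX24}, whose model we use unchanged. Other ways of improving access to prelocated facilities include adding a shortcut with two access points \cite{CW23} and building a bridge between two lines, for which SGSP mechanisms have also been studied \cite{QWLFL26}. In classical facility location, a randomized lower bound of $2-o(1)$ for the maximum cost is known on trees as the number of agents grows \cite{AFPT09}. Our bound holds on the line and already for two agents.

Target rules are well known for single-peaked preferences, where Thomson \cite{Tho93} characterized them by efficiency and a solidarity axiom. With a prediction as the target, they reappear as the MinMaxP mechanism of Agrawal et al.\ \cite{ABGOT22}. Chan, Lin and Wang \cite{CLW25} show that MinMaxP is SGSP, and that randomized SGSP mechanisms cannot beat $2$ for the maximum cost in the classical model. The restrictive effect of indifferent agents on group strategyproof rules is known from voting between two alternatives \cite{BBM12,Man12}. Nearest to our characterization is the work of De, Panda and Pramanik \cite{DPP26}, who characterize deterministic target rules on the single-peaked domain augmented with complete indifference. Our domain is different, since every agent's preference over the position of a full-length range containing the facility is monotone, and we allow lotteries over arbitrary ranges. We therefore give a direct proof.

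We also borrow three general ideas. Letting all agents replace a lottery by its mean is a familiar step in the study of randomized group strategyproof facility location; see Tang, Yu and Zhao \cite{TYZ20}. Our lower bound for the maximum cost uses a discrete form of the envelope argument of Myerson \cite{Mye81}. Our randomized mechanism leaves part of the resource unused in place of charging payments, as in \cite{HR08,CGG13}.

\section{Preliminaries}\label{sec:model}

Let $N=\{1,\dots,n\}$ with $n\ge2$, and fix $d>0$. A \emph{profile} $\x=(x_1,\dots,x_n)\in\mathbb R^n$ lists the locations of the agents. We write $x_l=\min_i x_i$ and $x_r=\max_i x_i$. A \emph{range} is a pair $I=(a,b)$ with $0\le b-a\le d$, which we identify with the closed interval from $a$ to $b$. It need not contain the facility at $0$. The \emph{cost} $c(x,I)$ of an agent at $x$ is the length of the part of the segment between $0$ and $x$ that lies outside $I$. The \emph{social cost} and the \emph{maximum cost} are
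\[
\SC(\x,I)=\sum_{i\in N}c(x_i,I),\qquad \MC(\x,I)=\max_{i\in N}c(x_i,I).
\]
For a distribution $P$ over ranges, $c(x,P)$, $\SC(\x,P)$ and $\MC(\x,P)$ denote the expectations of these quantities over $I\sim P$.

A \emph{randomized mechanism} $f$ maps each profile to a distribution over ranges. Deterministic mechanisms are a special case. Suppose that the true profile is $\x$ and that a nonempty group $S\subseteq N$ produces a profile $\x'$ that agrees with $\x$ outside $S$. Members of $S$ may report truthfully. Agent $i$ \emph{gains} if $c(x_i,f(\x'))<c(x_i,f(\x))$, and \emph{loses} if the opposite strict inequality holds. The mechanism is
\begin{itemize}
\item \emph{SP} if a single agent can never gain;
\item \emph{GSP} if it never happens that all members of $S$ gain;
\item \emph{SGSP} if it never happens that some member of $S$ gains and no member loses.
\end{itemize}
Thus SGSP implies GSP, which implies SP.

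For $T\in\{\SC,\MC\}$, let $\OPT_T(\x)=\min_I T(\x,I)$. The mechanism is \emph{$\rho$-approximate} for $T$ if $T(\x,f(\x))\le\rho\cdot\OPT_T(\x)$ for all $\x$, and its \emph{ratio} is the least such $\rho$. It is \emph{unanimous} if it gives every agent cost $0$ whenever some range does so. A mechanism with a finite ratio for either objective is unanimous.

For $y\in[0,d]$, let $I_y=(y-d,y)$. Writing $w^+=\max(w,0)$, we have
\begin{equation}\label{eq:cost}
c(x,I_y)=(x-y)^+\quad\text{if }x\ge0,\qquad c(x,I_y)=(y-d-x)^+\quad\text{if }x\le0 .
\end{equation}
Let $\pr{w}=\med(0,w,d)$ be the point of $[0,d]$ nearest to $w$, and define
\[
L=L(\x)=\pr{x_l+d},\qquad R=R(\x)=\pr{x_r}.
\]
Informally, the agents on the left ask for $y\le L$, and those on the right ask for $y\ge R$. We call $\x$ \emph{conflicting} if $L<R$. Reflecting the line at $0$ turns $I_y$ into $I_{d-y}$ and $(L,R)$ into $(d-R,d-L)$. This is the symmetry that we use below.

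\begin{lemma}\label{lem:basic}
Let $\x$ be a profile and $y\in[0,d]$.
\begin{enumerate}
\item[(a)] If $y\le L$, then $I_y$ gives each agent with $x_i\le0$ their least possible cost $(|x_i|-d)^+$. If $y\ge R$, the same holds for each agent with $x_i\ge0$.
\item[(b)] If $\x$ is conflicting, then $x_l<0<x_r$. Moreover, $c(x_l,I_y)=y-d-x_l$ for $y\ge L$, and $c(x_r,I_y)=x_r-y$ for $y\le R$.
\item[(c)] If $\x$ is conflicting, then $W:=x_r-x_l-d>0$, and every range $I$ satisfies
\[
\MC(\x,I)=\max\bigl(c(x_l,I),c(x_r,I)\bigr),\qquad c(x_l,I)+c(x_r,I)\ge W.
\]
The inequality is tight for $I=I_y$ with $L\le y\le R$. In particular, $\OPT_\SC(\x)\ge W$ and $\OPT_\MC(\x)\ge W/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) No range saves an agent more than $d$, so the cost is always at least $(|x_i|-d)^+$. Let $x_i\ge0$ and $y\ge R\ge\min(x_i,d)$. Then \eqref{eq:cost} gives $c(x_i,I_y)\le(x_i-d)^+$. The other side is symmetric.

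(b) We have $L<d$ and $R>0$. Hence $x_l<0<x_r$, $L\ge x_l+d$ and $R\le x_r$. Now apply \eqref{eq:cost}.

(c) The last two inequalities give $W\ge R-L>0$. The trip of each agent is contained in the trip from $x_l$ or in the trip from $x_r$, which gives the formula for $\MC$. These two trips form a segment of length $x_r-x_l$, of which at most $d$ is covered. Tightness follows from (b).
\end{proof}

The second lemma shows that every distribution can be replaced by a single range that is at least as good for every location. Let $\beta(I)$ be the length of $I\cap[0,\infty)$, and let $\mu(P)=\mathbb E_{I\sim P}[\beta(I)]\in[0,d]$.

\begin{lemma}\label{lem:mean}
For every distribution $P$ over ranges and every $x\in\mathbb R$, we have $c(x,P)\ge c(x,I_{\mu(P)})$.
\end{lemma}
\begin{proof}
A range $I$ covers length $\beta(I)$ to the right of $0$ and at most $d-\beta(I)$ to the left. Hence $c(x,I)\ge c(x,I_{\beta(I)})$. By \eqref{eq:cost}, the function $y\mapsto c(x,I_y)$ is convex, so the claim follows from Jensen's inequality.
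\end{proof}

\section{The Social Cost}\label{sec:social}

Since an optimal GSP mechanism exists \cite{CLWX24}, we only consider SGSP mechanisms. Section~\ref{sec:target} presents a family of them. Section~\ref{sec:char} shows that for $n\ge3$ there are no other unanimous ones, and Section~\ref{sec:scratio} computes their ratio.

\subsection{Target Mechanisms}\label{sec:target}

The following mechanism adapts the target rules of \cite{Tho93} to ranges.

\begin{mechanism}\label{mec:target}
Fix a target $t\in[0,d]$. Given a profile $\x$, return $I_y$ with $y=\med(L(\x),R(\x),t)$.
\end{mechanism}

If $\x$ is not conflicting, then $R\le y\le L$, and all agents have their least possible costs by Lemma~\ref{lem:basic}(a). If $\x$ is conflicting, then $y=\min(R,\max(L,t))$.

Two mechanisms $f$ and $f'$ are \emph{cost-equivalent} if $c(x_i,f(\x))=c(x_i,f'(\x))$ for all $\x$ and all $i\in N$. For example, the SGSP mechanism of \cite{CLWX24} always returns $I_L$, so it is cost-equivalent to Mechanism~\ref{mec:target} with $t=0$. Cost-equivalence only concerns truthful agents, so the next lemma needs an argument for the whole equivalence class.

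\begin{lemma}\label{lem:suff}
Every randomized mechanism $f$ that is cost-equivalent to Mechanism~\ref{mec:target} for some $t$ is unanimous and SGSP.
\end{lemma}
\begin{proof}
If some range gives every agent cost $0$, then the profile is not conflicting by Lemma~\ref{lem:basic}(c). All agents then have their least possible costs, so $f$ is unanimous.

Suppose that a group $S$ turns the true profile $\x$ into $\x'$, that $j\in S$ gains, and that no member loses. Then $\x$ is conflicting and $x_j\ne0$. By symmetry, assume $x_j>0$. Let $P=f(\x')$ and $y=\med(L(\x),R(\x),t)$. By Lemma~\ref{lem:mean},
\[
c(x_j,I_{\mu(P)})\le c(x_j,P)<c(x_j,I_y).
\]
Therefore $\mu(P)>y$. Also $y<R(\x)$ by Lemma~\ref{lem:basic}(a), and so $y=\max(L(\x),t)$.

Let $i$ be an agent with $x_i=x_l$. Lemmas~\ref{lem:mean} and~\ref{lem:basic}(b) give
\begin{equation}\label{eq:loses}
c(x_i,P)\ge c(x_i,I_{\mu(P)})>c(x_i,I_y).
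\end{equation}
Thus $i$ loses, so $i\notin S$ and $x'_i=x_i$. It follows that $L(\x')\le L(\x)$, and hence
\[
y':=\med(L(\x'),R(\x'),t)\le\max(L(\x'),t)\le y.
\]
Cost-equivalence at $\x'$ now gives $c(x_i,P)=c(x_i,I_{y'})\le c(x_i,I_y)$, contradicting \eqref{eq:loses}.
\end{proof}

\subsection{Characterization of SGSP Mechanisms}\label{sec:char}

In the next three lemmas, $n\ge3$ and $f$ is a unanimous SGSP randomized mechanism. We write $m(\x)=\mu(f(\x))$. The first step shows that this number determines the costs of all agents.

\begin{lemma}\label{lem:eff}
For all $\x$ and $i\in N$, we have $c(x_i,f(\x))=c(x_i,I_{m(\x)})$. If $\x$ is not conflicting, all agents have their least possible costs. If $\x$ is conflicting, then $L\le m(\x)\le R$.
\end{lemma}
\begin{proof}
For $y\in[0,d]$, the only range that gives cost $0$ to all agents of $(y-d,y,0,\dots,0)$ is $I_y$. By unanimity, $f$ returns it with probability $1$, so the group $N$ can enforce any $I_y$. Consequently, by SGSP, if $I_y$ is at least as good as $f(\x)$ for every agent of $\x$, then it gives every agent the same cost as $f(\x)$.

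By Lemma~\ref{lem:mean}, this applies to $y=m(\x)$, which proves the first claim. If $\x$ is not conflicting, it applies to $y=R$ by Lemma~\ref{lem:basic}(a), which proves the second.

Let $\x$ be conflicting, and suppose that $m(\x)<L$. Compare $I_L$ with $I_{m(\x)}$. The agents on the left have their least possible costs under $I_L$, the agents on the right are no worse off, and the agent at $x_r$ is strictly better off by Lemma~\ref{lem:basic}(b). This is a contradiction. The case $m(\x)>R$ is symmetric.
\end{proof}

Together with Lemma~\ref{lem:basic}(b), this shows that every conflicting profile satisfies
\begin{equation}\label{eq:ext}
c(x_l,f(\x))=m(\x)-d-x_l,\qquad c(x_r,f(\x))=x_r-m(\x).
\end{equation}
Any change of $m$ thus helps one of the two extreme agents, and that agent can recruit the agents at $0$.

\begin{lemma}\label{lem:ext}
On conflicting profiles, $m(\x)$ depends only on the pair $(x_l,x_r)$.
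\end{lemma}
\begin{proof}
Fix the extreme locations $u<0<v$ of a conflicting profile. For distinct agents $i,j$, let $\z^{ij}$ be the profile with $i$ at $u$, $j$ at $v$, and all others at $0$. Let $\x$ be any profile with $x_i=x_l=u$ and $x_j=x_r=v$.

At the true profile $\z^{ij}$, the group $N\setminus\{i\}$ can produce $\x$. Its members other than $j$ have cost $0$ under every range, so $j$ must not gain. By \eqref{eq:ext}, this means $m(\x)\le m(\z^{ij})$. The group $N\setminus\{j\}$ can also produce $\x$, so $i$ must not gain, which means $m(\x)\ge m(\z^{ij})$. Hence $m(\x)=m(\z^{ij})$.

It remains to show that $m(\z^{ij})$ does not depend on $(i,j)$. Let $k\notin\{i,j\}$. Move $k$ to $v$ in $\z^{ij}$. The previous paragraph applies to the resulting profile with either $j$ or $k$ as the rightmost agent, so $m(\z^{ij})=m(\z^{ik})$. Moving $k$ to $u$ instead gives $m(\z^{ij})=m(\z^{kj})$. These two replacements connect $(i,j)$ to any pair $(i',j')$ of distinct agents. Indeed, if $i\ne j'$, we pass through $(i,j')$. If $i=j'$, we first replace $i$ by a third agent, which exists because $n\ge3$.
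\end{proof}

We call a pair $(u,v)$ conflicting if $\pr{u+d}<\pr v$, and we write $m(u,v)$ for the common value of $m$ on the profiles with $x_l=u$ and $x_r=v$.

\begin{lemma}\label{lem:med}
Let $t=m(-d,d)$. Every conflicting pair satisfies $m(u,v)=\min\bigl(\pr v,\max(\pr{u+d},t)\bigr)$.
\end{lemma}
\begin{proof}
Let $(u,v')$ be conflicting and $v\ge v'$. Then $(u,v)$ is also conflicting, and we claim that
\begin{equation}\label{eq:right}
m(u,v')=\min\bigl(\pr{v'},m(u,v)\bigr).
\end{equation}
At the true profile $(u,v,0,\dots,0)$, agent 2 can report $v'$. Every range satisfies $c(v,I)\le c(v',I)+v-v'$. Thus SP and \eqref{eq:ext} give
\[
v-m(u,v)\le\bigl(v'-m(u,v')\bigr)+v-v',
\]
that is, $m(u,v')\le m(u,v)$. Also $m(u,v')\le\pr{v'}$ by Lemma~\ref{lem:eff}.

Conversely, at the true profile $(u,v',0,\dots,0)$, the group $\{2,3\}$ can produce $(u,v',v,0,\dots,0)$. Agent 3 is indifferent, so agent 2 must not gain. Agent 2 is truthful in the new profile, and therefore has cost $(v'-m(u,v))^+$ by Lemmas~\ref{lem:eff} and~\ref{lem:ext}. Hence $v'-m(u,v')\le(v'-m(u,v))^+$, that is,
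\[
m(u,v')\ge\min\bigl(v',m(u,v)\bigr)\ge\min\bigl(\pr{v'},m(u,v)\bigr).
\]
This proves \eqref{eq:right}. By symmetry, if $(u',v)$ is conflicting and $u\le u'$, then
\begin{equation}\label{eq:left}
m(u',v)=\max\bigl(\pr{u'+d},m(u,v)\bigr).
\end{equation}

Now let $(u,v)$ be any conflicting pair. Then $(u,d)$ is conflicting, and $m(u,v)=\min(\pr v,m(u,d))$. For $v\le d$ this is an instance of \eqref{eq:right}. For $v>d$ it holds because \eqref{eq:right} with $v'=d$ gives $m(u,d)=m(u,v)$. In the same way, \eqref{eq:left} gives $m(u,d)=\max(\pr{u+d},t)$. Substituting one identity into the other proves the lemma.
\end{proof}

\begin{theorem}\label{thm:char}
Let $n\ge3$. A randomized mechanism is unanimous and SGSP if and only if it is cost-equivalent to Mechanism~\ref{mec:target} for some $t\in[0,d]$.
\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}. For necessity, take $t$ from Lemma~\ref{lem:med}. On profiles that are not conflicting, both mechanisms give all agents their least possible costs. On conflicting profiles, Lemmas~\ref{lem:eff}--\ref{lem:med} show that both give the costs of $I_y$ with $y=\min(R,\max(L,t))$.
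\end{proof}

The assumption $n\ge3$ is needed. For $n=2$, run Mechanism~\ref{mec:target} with $t=0$ if $x_1<0$, and with $t=d$ otherwise. Agent 1 always has the least possible cost, and agent 2 cannot gain alone by Lemma~\ref{lem:suff}. The social cost is always optimal by Lemma~\ref{lem:basic}, so the two agents cannot manipulate together. This mechanism is unanimous and SGSP, but it returns $I_0$ on the profile $(-d,d)$ and $I_d$ on the profile $(d,-d)$.

\subsection{The Ratio of SGSP Mechanisms}\label{sec:scratio}

\begin{theorem}\label{thm:sc}
For every $n\ge2$, every randomized SGSP mechanism has ratio at least $n-1$ for the social cost. For $n\ge3$, every unanimous randomized SGSP mechanism has ratio exactly $n-1$.
\end{theorem}
\begin{proof}
The lower bound is trivial for $n=2$, and a mechanism that is not unanimous has no finite ratio. The expected social cost is the sum of the expected costs of the agents. By Theorem~\ref{thm:char}, it therefore suffices to compute the ratio of Mechanism~\ref{mec:target}.

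\textbf{Case 1.} $t>0$. Place $n-1$ agents at $-d$ and one agent at $t$. The mechanism returns $I_t$, with social cost $(n-1)t$. The range $I_0$ has social cost $t$.

\textbf{Case 2.} $t=0$. Place one agent at $-d$ and $n-1$ agents at $d$. The mechanism returns $I_0$, with social cost $(n-1)d$. The range $I_d$ has social cost $d$.

In both cases the ratio is at least $n-1$. For the upper bound we argue as in \cite{CLWX24}. The mechanism is optimal unless the profile is conflicting. On a conflicting profile, Lemma~\ref{lem:basic}(c) shows that the two extreme agents together pay $W$, that each other agent pays at most $W$, and that $\OPT_\SC\ge W$.
\end{proof}

\section{The Maximum Cost}\label{sec:max}

It is tempting to imitate the $1.5$-approximate mechanism of \cite{PT13}, and to return $I_L$, $I_{(L+R)/2}$ and $I_R$ with probabilities $\frac14$, $\frac12$ and $\frac14$. This is not SP. On the profile $(-d,\frac d2)$, agent 2 pays $\frac d4$ when truthful, but only $\frac d8$ after reporting $d$. Section~\ref{sec:mcsp} shows that no randomized SP mechanism has a ratio below $2$, and Section~\ref{sec:mcsgsp} returns to SGSP mechanisms.

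\subsection{SP Mechanisms}\label{sec:mcsp}

For $0<s\le d$, let $\x^s=(-d,s,0,\dots,0)$. By Lemma~\ref{lem:basic}(c), we have $\OPT_\MC(\x^s)=s/2$, attained by $I_{s/2}$. We begin with an inequality that holds for all ranges, including those that are shorter than $d$ or miss the facility.

\begin{lemma}\label{lem:point}
For $0<s<s'\le d/2$ and every range $I$,
\[
\MC(\x^{s'},I)\ \ge\ s+\frac{s'\,c(s,I)-s\,c(s',I)}{s'-s}.
\]
\end{lemma}
\begin{proof}
Let $I=(a,b)$, and let $\theta\in[0,1]$ be the fraction of $[s,s']$ that $I$ covers. Then $c(s',I)=c(s,I)+(1-\theta)(s'-s)$, so the right-hand side equals $c(s,I)+\theta s$.

\textbf{Case 1.} $b\le s$. Then $\theta=0$, and agent 2 pays $c(s',I)\ge c(s,I)$.

\textbf{Case 2.} $b>s$ and $a\le0$. Then $c(s,I)=0$, and agent 1 pays $a+d\ge b>s\ge\theta s$.

\textbf{Case 3.} $b>s$ and $a>0$. Then agent 1 pays $d\ge2s\ge c(s,I)+\theta s$.
\end{proof}

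We now sum this inequality over many scales. The next lemma includes an additive error for use in Section~\ref{sec:add}.

\begin{lemma}\label{lem:scales}
Let $\epsilon\ge0$, and let $f$ be a randomized SP mechanism with $\MC(\x,f(\x))\le\rho\cdot\OPT_\MC(\x)+\epsilon d$ for all $\x$. Then for every $s_0\in(0,d/2)$,
\[
\Bigl(1-\frac\rho2\Bigr)\ln\frac{d}{2s_0}\ \le\ 1+\frac{\epsilon d}{s_0}.
\]
\end{lemma}
\begin{proof}
Let $g(s)=c(s,f(\x^s))/s$, which lies in $[0,1]$. Fix $0<s<s'\le d/2$. At $\x^s$, agent 2 does not gain by reporting $s'$, so $c(s,f(\x^{s'}))\ge s\,g(s)$. Taking the expectation of Lemma~\ref{lem:point} over $I\sim f(\x^{s'})$, we obtain
\[
\frac{\rho s'}{2}+\epsilon d\ \ge\ s-\frac{ss'}{s'-s}\bigl(g(s')-g(s)\bigr).
\]
Write $s'=e^hs$ and multiply by $\frac{s'-s}{ss'}=\frac1s-\frac1{s'}$. This gives
\begin{equation}\label{eq:step}
g(s')-g(s)\ \ge\ (1-e^{-h})-\frac\rho2\,(e^h-1)-\epsilon d\Bigl(\frac1s-\frac1{s'}\Bigr).
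\end{equation}

Let $H=\ln\frac d{2s_0}$. For a positive integer $k$, set $s_j=s_0e^{jH/k}$ for $0\le j\le k$, so that $s_k=d/2$. Summing \eqref{eq:step} over the $k$ consecutive pairs, we get
\[
1\ \ge\ g(s_k)-g(s_0)\ \ge\ k\bigl(1-e^{-H/k}\bigr)-\frac\rho2\,k\bigl(e^{H/k}-1\bigr)-\frac{\epsilon d}{s_0}.
\]
As $k\to\infty$, both $k(1-e^{-H/k})$ and $k(e^{H/k}-1)$ tend to $H$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:mc}
For every $n\ge2$, every randomized SP mechanism has ratio at least $2$ for the maximum cost.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:scales} with $\epsilon=0$. If $\rho<2$, the left-hand side tends to infinity as $s_0\to0$, while the right-hand side equals $1$.
\end{proof}

\subsection{SGSP Mechanisms}\label{sec:mcsgsp}

The deterministic SGSP mechanism of \cite{CLWX24} is $2$-approximate, so Theorem~\ref{thm:mc} is tight for all three incentive notions. The characterization gives a stronger statement.

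\begin{theorem}\label{thm:mcsgsp}
For $n\ge3$, every unanimous randomized SGSP mechanism has ratio exactly $2$ for the maximum cost.
\end{theorem}
\begin{proof}
Let $f$ be such a mechanism. By Theorem~\ref{thm:mc}, only the upper bound is needed. If $\x$ is not conflicting, each agent has the least possible cost in expectation, and hence with probability $1$. So $f$ is optimal on $\x$. If $\x$ is conflicting, Lemma~\ref{lem:basic}(c) and \eqref{eq:ext} give
\[
\MC(\x,f(\x))\le c(x_l,f(\x))+c(x_r,f(\x))=W\le2\cdot\OPT_\MC(\x).\qedhere
\]
\end{proof}

\section{Randomized Mechanisms with an Additive Error}\label{sec:add}

The proof of Theorem~\ref{thm:mc} uses profiles whose optimum is very small compared with $d$. In this section we show that such profiles are needed, and we measure what can be gained by tolerating a small error. For $\rho\ge1$ and $0<\epsilon<\frac12$, a mechanism $f$ is \emph{$(\rho,\epsilon)$-approximate} if
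\[
\MC(\x,f(\x))\le\rho\cdot\OPT_\MC(\x)+\epsilon d\qquad\text{for all }\x.
\]

Our mechanism sometimes returns the balanced range $I_{(L+R)/2}$. To deter exaggeration, it also sometimes returns a short range that is bad for both sides. Define
\[
\kappa=\frac1{1+2\ln(1/\epsilon)},\qquad
p(z)=\frac12-\kappa\Bigl(\ln\frac z{\epsilon d}\Bigr)^+,\qquad
q(z)=\kappa\Bigl(1-\frac{\epsilon d}z\Bigr)^+\qquad(0<z\le d).
\]
Then $\kappa<\frac12$ and $p(d)=\kappa/2$. Since $\ln w\ge1-1/w$ for $w\ge1$, we have
\begin{equation}\label{eq:pq}
p(z)\ge\frac\kappa2\ge\frac{q(z)}2\ge0,\qquad 2p(z)+q(z)\le1.
\end{equation}

\begin{mechanism}\label{mec:rand}
Given a profile $\x$, let $\Delta=R-L$. If $\Delta\le0$, return $(L-d,R)$. Otherwise, return
\begin{itemize}
\item each of $I_L$ and $I_R$ with probability $p(\Delta)$;
\item $I_{(L+R)/2}$ with probability $q(\Delta)$;
\item $(R-d,L)$ with probability $1-2p(\Delta)-q(\Delta)$.
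\end{itemize}
\end{mechanism}

Every returned range contains $0$ and has length at most $d$. When $\Delta\le0$, all agents have their least possible costs. The mechanism commutes with reflection at $0$.

\begin{lemma}\label{lem:randsp}
Mechanism~\ref{mec:rand} is SP.
\end{lemma}
\begin{proof}
For $s,z\in(0,d]$, define the continuous function
\[
G(s,z)=p(z)\min(s,z)+q(z)\min(s,z/2).
\]
It has the following three properties.
\begin{enumerate}
\item[(i)] \emph{$s-G(s,z)$ is nondecreasing in $s$.} This holds because $p(z)+q(z)\le1$.
\item[(ii)] \emph{$G(s,z)$ is nonincreasing in $z$ on $[s,d]$.} On this interval, $G(s,z)=s/2$ for $z\le\epsilon d$. For $z>\epsilon d$, the derivative in $z$ is $\kappa(\frac12-\frac sz)<0$ if $z<2s$, and $\frac{\kappa s}z(\frac{\epsilon d}z-1)<0$ if $z>2s$.
\item[(iii)] \emph{$G(z,z)$ is nondecreasing in $z$.} It equals $z/2$ for $z\le\epsilon d$. For $z>\epsilon d$, its derivative is $p(z)-\kappa/2\ge0$.
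\end{enumerate}

An agent at $0$ cannot gain, so by symmetry consider an agent $i$ with $x_i>0$. A returned range with right endpoint $b\in[0,d]$ costs this agent $(x_i-d)^++(\pr{x_i}-b)^+$, and the reports $x_i$ and $\pr{x_i}$ give the same outcome. So we may assume $x_i\le d$. If $\Delta\le0$ or $x_i\le L$, the truthful cost is $0$. Otherwise, let $s=x_i-L\in(0,\Delta]$. The quantity $b-L$ equals $\Delta$ with probability $p(\Delta)$, equals $\Delta/2$ with probability $q(\Delta)$, and is $0$ otherwise. Thus the truthful cost is $s-G(s,\Delta)$.

Let $L',R',\Delta'$ be the values after a misreport by $i$. We have $L=\min_j\pr{x_j+d}$, and the truthful term of agent $i$ has the largest possible value $d$. Hence $L'\le L$.

If $\Delta'\le0$, the right endpoint is $R'\le L'\le L$, so the new cost is at least $s$. Suppose that $\Delta'>0$, and let $s'=x_i-L'\ge s$. The new cost is $s'-G(s',\Delta')$, which is at least $s-G(s,\Delta')$ by (i). It remains to show that $G(s,\Delta')\le G(s,\Delta)$.

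\textbf{Case 1.} $\Delta'\ge\Delta$. The inequality follows from (ii), since $s\le\Delta$.

\textbf{Case 2.} $\Delta'<\Delta$. Then $R'=L'+\Delta'<R$. Agent $i$ can lower $R$ only if $x_i=R$, so $s=\Delta$. By (iii), $G(s,\Delta')=G(\Delta',\Delta')\le G(\Delta,\Delta)=G(s,\Delta)$.
\end{proof}

\begin{theorem}\label{thm:addub}
For every $n\ge2$ and $0<\epsilon<\frac12$, Mechanism~\ref{mec:rand} is SP. For the maximum cost, it is both $2$-approximate and $\bigl(2-\frac1{1+2\ln(1/\epsilon)},\,\epsilon\bigr)$-approximate.
\end{theorem}
\begin{proof}
Strategyproofness is Lemma~\ref{lem:randsp}. The mechanism is optimal when $\Delta\le0$, so let $\Delta>0$ and write $\OPT=\OPT_\MC(\x)$. Define
\[
A=L-d-x_l=(-x_l-d)^+,\qquad B=x_r-R=(x_r-d)^+.
\]
By symmetry, assume $A\le B$. Lemma~\ref{lem:basic} gives $B\le\OPT$ and $A+B+\Delta=W\le2\,\OPT$. The costs of the extreme agents are as follows.
\[
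\begin{array}{c|cccc}
 & I_L & I_R & I_{(L+R)/2} & (R-d,L)\\ \hline
x_l & A & A+\Delta & A+\Delta/2 & A+\Delta\\
x_r & B+\Delta & B & B+\Delta/2 & B+\Delta
\end{array}
\]
Each outcome has maximum cost at most $B+\Delta\le\min(2\,\OPT,\OPT+\Delta)$. In particular, the mechanism is $2$-approximate. We prove the second guarantee in two cases.

\textbf{Case 1.} $\OPT>2\Delta$. Each outcome has maximum cost at most $\frac32\OPT\le(2-\kappa)\OPT$.

\textbf{Case 2.} $\OPT\le2\Delta$. The table gives
\[
2\,\MC(\x,I_{(L+R)/2})+\MC(\x,I_R)=\max(3B+\Delta,\ A+2B+2\Delta)\le4\,\OPT.
\]
Let $q=q(\Delta)$. By \eqref{eq:pq}, we can group the probability $q$ of $I_{(L+R)/2}$ with probability $q/2$ of $I_R$. The expected maximum cost is therefore at most
\[
\frac q2\cdot4\,\OPT+\Bigl(1-\frac{3q}2\Bigr)\cdot2\,\OPT=(2-q)\OPT
\le(2-\kappa)\OPT+\kappa\epsilon d\,\frac{\OPT}\Delta .
\]
The last term is at most $2\kappa\epsilon d\le\epsilon d$.
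\end{proof}

The improvement over $2$ in Theorem~\ref{thm:addub} has the best possible order as $\epsilon\to0$, and it requires randomization.

\begin{theorem}\label{thm:addlb}
Let $n\ge2$ and $0<\epsilon<\frac12$, and let $f$ be a $(\rho,\epsilon)$-approximate randomized SP mechanism. Then $\rho\ge2-\frac4{\ln(1/(2\epsilon))}$. If $f$ is deterministic, then $\rho\ge2-2\sqrt{2\epsilon}$.
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{lem:scales} with $s_0=\epsilon d$.

Let $f$ be deterministic, and put $\eta=1-\rho/2\le\frac12$. We must show that $\eta\le\sqrt{2\epsilon}$, so we may assume $\eta>\epsilon$. Let $f(\x^d)=(a,b)$. Its maximum cost is at most $(1-\eta+\epsilon)d<d$, so $a<0<b$. Agent 2 pays $d-b$, and hence $b\ge(\eta-\epsilon)d$.

At the profile $\x^b$, agent 2 can obtain cost $0$ by reporting $d$. By SP, the truthful cost of agent 2 is also $0$, and by Lemma~\ref{lem:basic}(c), agent 1 pays at least $b$. Since $\OPT_\MC(\x^b)=b/2$, we get $b\le(1-\eta)b+\epsilon d$, that is, $\eta b\le\epsilon d$. The two bounds on $b$ give $\eta(\eta-\epsilon)\le\epsilon$, and so $\eta^2\le2\epsilon$.
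\end{proof}

\section{Conclusion}

We have closed the gaps left in \cite{CLWX24} for accessibility ranges on the line. The best SGSP ratio for the social cost is $n-1$, the best SP ratio for the maximum cost is $2$, and randomization improves neither. With at least three agents, every SGSP mechanism with a finite ratio is cost-equivalent to a target mechanism and has exactly these two ratios. With an additive error $\epsilon d$, the best randomized SP ratio for the maximum cost is $2-\Theta(1/\log(1/\epsilon))$ as $\epsilon\to0$. We have not determined the constant in this expression. It would also be interesting to study ranges on trees, where more than two directions compete for the same length.

\end{document}
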